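\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd,booktabs}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\lowrank}[1]{\llbracket #1\rrbracket}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\bhat}{\widehat{\beta}}
\newcommand{\Ahat}{\widehat{A}}
\newcommand{\ARP}{\textsf{ARP}}

\title{The cost of concentration for volume sampling\\ and adaptive randomized pivoting}
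\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Volume sampling solves a least-squares problem with $k$ unknowns from $k$ entries of the
right-hand side, and the ratio of its squared residual to the optimum has mean at most $k+1$.
This fact underlies adaptive randomized pivoting (\ARP).
We determine exactly how many entries a randomized method must read to bound the $p$th moment of
this ratio, uniformly over all problems with $k$ unknowns.
The answer is $\lceil p\rceil(k+1)-1$, and it rises to $(2\lceil p\rceil-1)k$ for nonadaptive methods.
At the adaptive threshold, the best worst-case $L^p$ bound lies between $k+1$ and $18(k+1)$; the
upper bound comes from a tournament among independent volume samples.
We also show that \ARP{} with a one-pass sketch has no worst-case moment bound beyond the first,
for any choice of embedding.
\end{abstract}

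\section{Introduction}

Many matrix algorithms reconstruct a data set from a few of its rows.
When the rows must be chosen before the data are seen, the choice has to be random, and the usual
guarantee is a bound on the mean squared error.
Volume sampling gives such bounds for low-rank approximation \cite{DRVW06} and for regression
\cite{DW17}.
So does the adaptive randomized pivoting algorithm of Cortinovis and Kressner \cite{CK26}.
This paper asks what it costs to control more than the mean.

\subsection{Volume sampling and adaptive randomized pivoting}

Let $X\in\C^{m\times k}$ have rank $k$, let $y\in\C^m$, and put
$\opt(y)\coloneqq\min_\beta\norm{X\beta-y}^2$.
We measure an approximate solution $\bhat$ by its \emph{suboptimality}
\[
  \rho\coloneqq \norm{X\bhat-y}^2/\opt(y),
\]
with the conventions $0/0=1$ and $c/0=\infty$ for $c>0$.
A \emph{volume sample} of $X$ is a random set $S$ of $k$ rows, drawn with probability proportional
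to $|\det X(S,:)|^2$.
Derezi\'nski and Warmuth \cite{DW17} proved the following result.

\begin{theorem}[First moment of volume sampling]\label{thm:first}
If $S$ is a volume sample of $X$ and $\bhat=X(S,:)^{-1}y(S)$, then $\E\rho\le k+1$.
\end{theorem}

Equality holds when $\opt(y)>0$ and every $k$ rows of $X$ are independent.
Our examples have repeated rows, so we use only the inequality, which is proved in
Appendix~\ref{app:first}.

The \ARP{} algorithm starts from a matrix $A\in\C^{m\times n}$ and a matrix $Q\in\C^{m\times k}$
with orthonormal columns, typically a basis for the range of a sketch $A\Omega$.
It selects $k$ rows $S$ and returns an interpolant or a projection:
\[
  \Ahat_1\coloneqq Q\,Q(S,:)^{-1}A(S,:),\qquad \Ahat_2\coloneqq A\,A(S,:)^\dagger A(S,:).
\]
Epperly \cite{Epp25} observed that $S$ is a volume sample of $Q$.
Hence Theorem~\ref{thm:first}, applied to each column of $A$, gives
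\begin{equation}\label{eq:arp}
  \E\fro{A-\Ahat_2}^2\le\E\fro{A-\Ahat_1}^2\le(k+1)\fro{(I-QQ^*)A}^2 .
\end{equation}
He also verified that the factor $k+1$ is optimal with $k$ queries \cite[App.~A]{Epp25}.
His end-to-end analysis bounds only the median error.
He suggests that high-probability bounds should be possible, and he identifies concentration of the
volume sampling residual as a missing ingredient \cite[sec.~6]{Epp25}.

\subsection{Contributions and outline}

We show that this residual does not concentrate in the worst case, and that no other method with
$2k$ or fewer queries has a bounded moment beyond the first.
More generally, we find the exact price of each moment.

\begin{definition}[Methods and minimax moments]
A \emph{method with budget $\ell$} receives $X$, reads at most $\ell$ entries of $y$, and returns a
vector $\bhat$.
It may be randomized, its computation is unrestricted, and each query may depend on earlier answers.
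It is \emph{nonadaptive} if the positions it reads do not depend on $y$.
For $p>0$, define
\[
  M_p(k,\ell)\coloneqq\inf_{\text{methods with budget }\ell}\ \sup_{m,X,y}\ (\E\rho^p)^{1/p}.
\]
\end{definition}

Thus $M_p(k,\ell)=\infty$ means that no bound independent of the number $m$ of rows is possible.

\begin{theorem}[The price of each moment]\label{thm:main}
Fix $k\ge1$ and $p>0$. Put $\alpha\coloneqq\lceil p\rceil$ and $\ell_\star\coloneqq\alpha(k+1)-1$.
\begin{enumerate}
\item[(a)] If $\ell<\ell_\star$, then $M_p(k,\ell)=\infty$.
\item[(b)] At the threshold, $k+1\le M_p(k,\ell_\star)\le 18^{1-1/\alpha}(k+1)$.
\item[(c)] For every $\gamma>0$, we have
  $M_p(k,\ell_\star+\alpha\lceil\gamma k\rceil)\le 18\,[1+4(1+1/\gamma)^2]$.
\item[(d)] If the infimum is restricted to nonadaptive methods, it is finite if and only if
  $\ell\ge(2\alpha-1)k$.
\end{enumerate}
\end{theorem}

For $p=1$, part (b) is Theorem~\ref{thm:first} together with its optimality.
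For $p=2$, the theorem says that a bounded variance requires exactly $2k+1$ queries, or $3k$ queries
without adaptivity.

The lower bound in (b) exposes a conflict between typical accuracy and reliability.
With $2k+1$ queries, a method of Chkifa and Dolbeault \cite{CD24} achieves $\E\rho\le13$.
Yet every method with that budget and a bounded moment of any order $p>1$ has $\rho\approx k+1$ on
an explicit instance, with probability close to one.
It is then no more accurate on that instance than a single volume sample.

The same arguments identify the best tail exponent for every budget.

\begin{corollary}[Optimal tail exponent]\label{cor:tail}
Let $\ell\ge k$ and $\alpha\coloneqq\lfloor(\ell+1)/(k+1)\rfloor$. For every $t\ge1$,
\[
  \frac{1}{2k}\Big(\frac{1}{17t}\Big)^{\alpha}
  \le\inf_{\text{methods with budget }\ell}\ \sup_{m,X,y}\ \Prob\{\rho\ge t\}
  \le\Big(\frac{18(k+1)}{t}\Big)^{\alpha}.
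\]
\end{corollary}

Earlier work determines budgets up to constant factors.
Chen and Price \cite{CP19} showed that $\Theta(k/\varepsilon)$ queries are needed to reach
$\rho\le1+\varepsilon$ with constant probability.
Repeating such a method and taking a median reduces the failure probability to $\delta$ at the
cost of a factor $O(\log(1/\delta))$ \cite{NY83,HS16}.
Musco, Musco, Woodruff, and Yasuda \cite{MMWY22} proved that solving a single sampled and
reweighted problem forces a polynomial dependence on $1/\delta$, and they gave a boosting procedure
that avoids it.
For $\ell_1$ regression, Parulekar, Parulekar, and Price \cite{PPP21} proved that every method needs
$\Omega(k\log(1/\delta))$ queries.
To our knowledge, the exact thresholds in Theorem~\ref{thm:main} and the order of the optimal
constant at the adaptive threshold are new for $p>1$.

Section~\ref{sec:heavy} shows that volume sampling and \ARP{} have heavy tails.
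Section~\ref{sec:lower} proves the lower bounds for arbitrary methods, and
Section~\ref{sec:tournament} matches them.
Section~\ref{sec:id} returns to interpolative decompositions, where the projection $\Ahat_2$ leads
to a third threshold.
Table~\ref{tab:thresholds} collects all three.

\begin{table}[t]
\centering
\caption{Smallest budget that bounds the $p$th moment in the worst case, with
$\alpha=\lceil p\rceil$.}
\label{tab:thresholds}
\begin{tabular}{llll}\toprule
Task & Budget & $p=1$ & $p=2$\\\midrule
Row selection with optimal coefficients (Proposition~\ref{prop:proj}) & $\alpha k$ & $k$ & $2k$\\
Adaptive regression & $\alpha(k+1)-1$ & $k$ & $2k+1$\\
Nonadaptive regression & $(2\alpha-1)k$ & $k$ & $3k$\\\bottomrule
\end{tabular}
\end{table}

\section{Heavy tails of volume sampling and \ARP}\label{sec:heavy}

Since $\rho\ge1$, Theorem~\ref{thm:first} and Markov's inequality give
$\Prob\{\rho\ge t\}\le k/(t-1)$.
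Reweighting the example in \cite[App.~A]{Epp25} shows that essentially nothing is lost in this step.

\begin{proposition}[Markov's inequality is sharp]\label{prop:markov}
For every $t\ge k+1$, there are $X\in\R^{(k+1)\times k}$ and $y\in\R^{k+1}$ for which volume
sampling has $\Prob\{\rho\ge t\}\ge k/t$.
\end{proposition}

\begin{proof}
Let $y$ be a unit vector with $y_1^2=\dots=y_k^2=1/t$, and choose $X$ so that $[X\ y]$ is
orthogonal.
Then $\opt(y)=1$.
By the cofactor formula for the inverse, deleting row $u$ of $X$ leaves a matrix with determinant
$\pm y_u$.
Volume sampling therefore omits row $u$ with probability $y_u^2$.
In that case $y-X\bhat$ is supported on $u$ and has inner product $1$ with $y$, so $\rho=1/y_u^2$.
Sum over $u\le k$.
\end{proof}

One might hope that a random sketch, oversampling, or the projection $\Ahat_2$ would remove this
tail.
They do not, even in combination.
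Write $\lowrank{A}_r$ for a best rank-$r$ approximation to $A$.

\begin{proposition}[No embedding gives concentration]\label{prop:sketch}
Fix $n\ge2k$ and $t\ge1$, and let $\Omega\in\C^{n\times k}$ have any distribution.
There is a diagonal matrix $A\in\R^{n\times n}$ with the following property.
If $Q$ is an orthonormal basis for the range of $A\Omega$ and $S$ is the subset chosen by \ARP, then
\[
  \Prob\Big\{\min_W\fro{A-W A(S,:)}^2\ge t\,\fro{A-\lowrank{A}_r}^2\Big\}\ge\frac{1}{1+2kt}
  \qquad\text{for every }r\ge1.
\]
\end{proposition}

\begin{proof}
Put $L\coloneqq tn$, and let $A_j$ be the identity with its $j$th diagonal entry replaced by
$\sqrt L$.
Then $\fro{A_j-\lowrank{A_j}_r}^2\le n$.
The rows of $A_j$ are orthogonal, so the error is at least $L$ whenever $j\notin S$.

Condition on $\Omega$.
Let $U$ be an orthonormal basis for its range, and put $\tau_j\coloneqq\norm{U(j,:)}^2$.
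A volume sample of $Q$ contains $j$ with probability $\norm{Q(j,:)}^2$ \cite{HKPV06}.
The Gram matrix of $A_jU$ is $I+(L-1)U(j,:)^*U(j,:)$, so for $A=A_j$ this probability equals
$L\tau_j/(1+(L-1)\tau_j)$.
Thus
\[
  \Prob\{j\notin S\mid\Omega\}=\varphi(\tau_j),\qquad\text{where }
  \varphi(\tau)\coloneqq\frac{1-\tau}{1+(L-1)\tau}.
\]
The function $\varphi$ is convex and decreasing on $[0,1]$, and $\sum_j\tau_j\le k$.
By Jensen's inequality,
\[
  \frac1n\sum_{j=1}^n\E\varphi(\tau_j)\ge\varphi(k/n)=\frac{n-k}{n-k+tnk}\ge\frac1{1+2kt}.
\]
Some index $j$ attains at least the average.
\end{proof}

The proposition covers all three versions of \ARP{} in \cite{Epp25}, with sparse or dense
embeddings.
A guarantee that holds with probability $1-\delta$ must allow a squared-error factor of at least
$(1/\delta-1)/(2k)$.
Consequently, no moment of order $p>1$ is bounded, and a logarithmic dependence on $1/\delta$
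requires changing the algorithm.

\section{Lower bounds for every method}\label{sec:lower}

We regard a randomized method as a deterministic one supplied with a random seed, and we may assume
that it never reads an entry twice.
The next observation lets an adversary see the seed, provided that it draws its input from a small
family.

\begin{lemma}[Fixing the seed]\label{lem:seed}
Fix $X$, a finite family $\mathcal Y$ of inputs, and an event $\mathcal E$ determined by the seed.
Suppose that, for every seed in $\mathcal E$, some input in $\mathcal Y$ results in $\rho\ge t$.
Then some fixed input in $\mathcal Y$ has $\Prob\{\rho\ge t\}\ge\Prob(\mathcal E)/|\mathcal Y|$.
\end{lemma}

\begin{proof}
The event $\mathcal E$ is contained in the union of $|\mathcal Y|$ failure events.
\end{proof}

Our families consist of vectors in the range of $X$ with at most $d$ corrupted entries.
When each row is repeated $N$ times, such a family has $O(N^d)$ members, while a wrong answer has
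suboptimality of order $N$ or more.
A method with tails lighter than $t^{-d}$ must therefore be able to correct $d$ corruptions.

\subsection{Below the threshold}

The first hard matrix is an identity with repeated rows, as in \cite{PPP21}.
The adversary is of the kind used in the theory of searching with lies \cite{Pel02}.
Indeed, the count $\alpha(k+1)-1$ is also the number of comparisons needed to find the largest of
$k+1$ items when $\alpha-1$ answers may be false \cite{RGL87}.

\begin{theorem}[Too few queries]\label{thm:below}
Fix an integer $d\ge0$ and a level $t\ge1$.
Consider a method with budget $\ell\le(d+1)(k+1)-2$, or a nonadaptive method with budget
$\ell<(2d+1)k$.
There is a real instance with $m\le k(5dt+1)$ rows on which
\[
  \Prob\{\rho\ge t\}\ge\frac{1}{2k}\,(17t)^{-d}.
\]
\end{theorem}

\begin{proof}
Put $N\coloneqq d+1+\lfloor4dt\rfloor$ and $X\coloneqq I_k\otimes\one_N$.
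The rows form $k$ blocks of size $N$, and $X\beta$ equals $\beta_j$ on block $j$.
Let $\mathcal Y$ consist of the $0/1$ vectors that vanish outside one block and have, within that
block, at most $d$ ones or at most $d$ zeros.
Each $y\in\mathcal Y$ has $\opt(y)\le d$.
If $d\ge1$, then $N\le6dt$, so
\[
  |\mathcal Y|\le2k\sum_{i\le d}\binom Ni\le2k\,(\mathrm eN/d)^d\le2k\,(17t)^d .
\]
The final bound also holds for $d=0$.

Fix the seed.
We claim that the queries can be answered so that, for some block $j$,
\begin{equation}\label{eq:ambiguous}
  \begin{gathered}
  \text{all answers outside block $j$ are zero, and}\\
  \text{block $j$ receives at most $d$ zeros and at most $d$ ones.}
  \end{gathered}
\end{equation}
A nonadaptive method with $\ell<(2d+1)k$ reads at most $2d$ entries of some block.
Split these entries as evenly as possible between zeros and ones, and answer zero elsewhere.

For an adaptive method, answer zero until it asks a query after which every block would have been
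read at least $d+1$ times.
If this never happens, some block is read at most $d$ times and \eqref{eq:ambiguous} holds.
Otherwise, let $j$ be the block of that query.
So far, block $j$ has been read exactly $d$ times and every other block at least $d+1$ times.
Counting the current query, the number of remaining queries is at most
\[
  \ell-[(d+1)k-1]\le d .
\]
Answer one to those in block $j$ and zero to the others.
This proves the claim.

For $b\in\{0,1\}$, let $y^{(b)}$ agree with the answers, equal $b$ on the unread part of block $j$,
and vanish elsewhere.
By \eqref{eq:ambiguous}, both vectors belong to $\mathcal Y$.
They produce the same run and hence the same output $\bhat$.
For one value of $b$, we have $|\bhat_j-b|\ge1/2$.
At least $N-d$ entries of $y^{(b)}$ in block $j$ equal $b$, so
\[
  \norm{X\bhat-y^{(b)}}^2\ge(N-d)/4>dt\ge t\cdot\opt(y^{(b)}).
\]
Thus $\rho\ge t$ on this input.
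Apply Lemma~\ref{lem:seed} with $\mathcal E$ the whole probability space.
\end{proof}

\subsection{At the threshold}

Let $X_0\in\R^{(k+1)\times k}$ be a matrix whose range is the orthogonal complement of $\one_{k+1}$.
The pair $(X_0,\one_{k+1})$ is the example that shows the optimality of Theorem~\ref{thm:first}
\cite[App.~A]{Epp25}; see also \cite{DW17}.
It is solved exactly by $k+1$ queries.
After its rows are repeated, a method that happened to know that $y$ is constant on blocks could
still solve it with $k+1$ queries.
A method with light tails cannot make that assumption, and the example becomes hard again.

\begin{theorem}[Light tails force the factor $k+1$]\label{thm:at}
Fix an integer $\alpha\ge1$.
Consider a method with budget $\alpha(k+1)-1$ such that
\begin{equation}\label{eq:light}
  \sup_{m,X,y}\Prob\{\rho\ge t\}=o\big(t^{-(\alpha-1)}\big)\qquad\text{as }t\to\infty .
\end{equation}
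On the instance $X=X_0\otimes\one_N$ and $y=\one_{(k+1)N}$, its suboptimality converges in
probability to $k+1$ as $N\to\infty$.
\end{theorem}

\begin{proof}
The rows form $k+1$ blocks of size $N$.
The range of $X$ consists of the vectors $f\otimes\one_N$ with $\sum_uf_u=0$.
For each block $u$, define $f^{(u)}\coloneqq\one_{k+1}-(k+1)e_u$, whose entries sum to zero.
For a set $R$ of at most $\alpha-1$ rows in block $u$, let $y^{(u,R)}$ be obtained from
$f^{(u)}\otimes\one_N$ by changing the entries in $R$ from $-k$ to $1$.
These vectors form a family $\mathcal Y$ with
\begin{equation}\label{eq:family}
  |\mathcal Y|\le(k+1)(N+1)^{\alpha-1},\qquad
  \opt(y^{(u,R)})\le\norm{y^{(u,R)}-f^{(u)}\otimes\one_N}^2\le\alpha(k+1)^2 .
\end{equation}

Run the method on the all-ones vector, and write its fit as $X\bhat=\widehat f\otimes\one_N$.
Since the budget is less than $\alpha(k+1)$, some block is read at most $\alpha-1$ times.
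Let $u$ be the first such block, and let $R$ be the set of rows read in it.
The vector $y^{(u,R)}$ equals one at every position read.
With the same seed, it therefore produces the same output.

Fix $\theta>0$, and let $\mathcal E$ be the event that $\norm{\widehat f-f^{(u)}}>\theta$.
On $\mathcal E$, the triangle inequality and \eqref{eq:family} give
\[
  \norm{X\bhat-y^{(u,R)}}\ge\theta\sqrt N-(k+1)\sqrt\alpha .
\]
For large $N$, the suboptimality on the input $y^{(u,R)}$ is then at least
\[
  t_N\coloneqq\bigg(\frac{\theta\sqrt N}{(k+1)\sqrt\alpha}-1\bigg)^2,
\]
which grows linearly in $N$.
Lemma~\ref{lem:seed} and the hypothesis \eqref{eq:light} yield
\[
  \Prob(\mathcal E)\le(k+1)(N+1)^{\alpha-1}\cdot o\big(t_N^{-(\alpha-1)}\big)\longrightarrow0 .
\]
Hence $\norm{\widehat f-f^{(u)}}\to0$ in probability.

The all-ones vector is orthogonal to the range of $X$, so its optimal value is $(k+1)N$.
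The suboptimality on this input is therefore $\rho=\norm{\widehat f-\one_{k+1}}^2/(k+1)$.
Since $\norm{f^{(u)}-\one_{k+1}}=k+1$ for every $u$, we conclude that $\rho\to k+1$ in probability.
\end{proof}

\section{Reaching the threshold with a tournament}\label{sec:tournament}

We now match the lower bounds.
It costs nothing to work with a matrix $A$ in place of the vector $y$, where one query reveals one
row of $A$.

\subsection{The tournament}

Drawing $\alpha$ independent volume samples uses at most $\alpha k$ queries.
This leaves $\alpha-1$ queries for choosing among $\alpha$ candidates, or one for each elimination.
Algorithm~\ref{alg:tournament} compares the two candidates that are farthest apart, at a single row
drawn according to their disagreement.
Farthest-pair elimination was used for density estimation by Mahalanabis and \v{S}tefankovi\v{c}
\cite{MS08}.
The point here is that one query per comparison is enough to gain a full moment.

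\begin{algorithm}[t]
\caption{Farthest-pair tournament}\label{alg:tournament}
\begin{algorithmic}[1]
\Require Row access to $A\in\C^{m\times n}$ and candidates $B_1,\dots,B_\alpha\in\C^{m\times n}$
\Ensure One of the candidates
\State $J\gets\{1,\dots,\alpha\}$
\While{$|J|>1$}
  \State Choose distinct $a,b\in J$ maximizing $\fro{B_a-B_b}$ \Comment{Break ties by a fixed rule}
  \If{$B_a=B_b$}
    \State Delete $b$ from $J$
  \Else
    \State Draw $i$ with probability $\norm{B_a(i,:)-B_b(i,:)}^2/\fro{B_a-B_b}^2$
    \State Read $A(i,:)$
    \State Delete whichever of $a,b$ has the larger error in row $i$ \Comment{In a tie, delete $b$}
  \EndIf
\EndWhile
\State \Return the remaining candidate
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Tournament inequality]\label{lem:tournament}
For any fixed candidates, Algorithm~\ref{alg:tournament} reads at most $\alpha-1$ rows, and its
output $B$ satisfies
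\[
  \E\fro{A-B}^{2\alpha}\le18^{\alpha-1}\prod_{j=1}^\alpha\fro{A-B_j}^2 .
\]
\end{lemma}

\begin{proof}
Write $E_j\coloneqq\fro{A-B_j}^2$.
Consider a round with surviving set $J$.
Let $j$ be either member of the chosen pair, and let $\Delta$ be the difference of the pair.
Suppose first that $\Delta\ne0$.
If $j$ is deleted after row $i$ is drawn, then the triangle inequality gives
$\norm{\Delta(i,:)}\le2\norm{A(i,:)-B_j(i,:)}$.
Summing the probabilities of these rows, we obtain
\begin{equation}\label{eq:match}
  \Prob\{j\text{ is deleted}\mid J\}\le 4E_j/\fro{\Delta}^2 .
\end{equation}

We claim that, whether or not $\Delta=0$,
\begin{equation}\label{eq:delete}
  \Prob\{j\text{ is deleted}\mid J\}\le 9E_j/E_w\qquad\text{for every $w\in J$ with $E_w>0$.}
\end{equation}
This is trivial if $E_j\ge E_w/9$.
Otherwise, because the chosen pair is farthest apart,
\[
  \fro{\Delta}\ge\fro{B_w-B_j}\ge\sqrt{E_w}-\sqrt{E_j}\ge\tfrac23\sqrt{E_w}>0,
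\]
and \eqref{eq:match} implies \eqref{eq:delete}.

The chosen pair is a function of $J$, so there are at most $2^{\alpha-1}$ possible sequences of
deletions.
Fix one whose winner $w$ has $E_w>0$.
The index $w$ belongs to $J$ in every round, and every other index is deleted exactly once.
By \eqref{eq:delete}, the sequence has probability at most $\prod_{j\ne w}(9E_j/E_w)$.
Its contribution to $\E\fro{A-B}^{2\alpha}$ is therefore at most
\[
  E_w^\alpha\prod_{j\ne w}\frac{9E_j}{E_w}=9^{\alpha-1}\prod_{j=1}^\alpha E_j .
\]
Sequences with $E_w=0$ contribute nothing.
Sum over the sequences.
\end{proof}

The right-hand side is a product, so independent candidates need only have bounded means.

\begin{theorem}[Higher moments for \ARP]\label{thm:arp}
Let $Q\in\C^{m\times k}$ have orthonormal columns.
Generate $\alpha$ independent copies of the \ARP{} interpolant $\Ahat_1$, and let $\Ahat$ be the
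winner of Algorithm~\ref{alg:tournament}.
This procedure reads at most $\alpha(k+1)-1$ rows of $A$ and returns an interpolative decomposition
on $k$ rows with
\[
  \E\fro{A-\Ahat}^{2\alpha}\le18^{\alpha-1}(k+1)^\alpha\,\fro{(I-QQ^*)A}^{2\alpha}.
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:tournament} conditionally on the candidates.
Then use their independence and \eqref{eq:arp}.
\end{proof}

\subsection{Completing the proofs}

For part (c) of Theorem~\ref{thm:main}, we replace volume sampling by an oversampled method.
The following is \cite[Thm.~1.1, eq.~(2)]{CD24}, with $\kappa=0$ and the uniform measure on the rows.

\begin{theorem}[Least squares with oversampling]\label{thm:cd}
For $k\ge2$ and $s\ge0$, there is a nonadaptive method with budget $k+s$ such that, on every instance,
\[
  \E\rho\le1+\Big(1-\sqrt{(k-1)/(k+s)}\Big)^{-2}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
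Throughout, we use $\alpha-1<p\le\alpha$ and $(\E\rho^p)^{1/p}\le(\E\rho^\alpha)^{1/\alpha}$.

(a) By Theorem~\ref{thm:below} with $d=\alpha-1$, every method has, for each $t\ge1$, an instance
on which $\E\rho^p\ge t^p(17t)^{-d}/(2k)$.
Let $t\to\infty$.

(b) For the upper bound, apply Theorem~\ref{thm:arp} with $A=y$ and with $Q$ an orthonormal basis
for the range of $X$.
For the lower bound, consider a method whose worst-case $p$th moment is finite.
Markov's inequality gives \eqref{eq:light}, so Theorem~\ref{thm:at} provides instances on which
$\rho\to k+1$ in probability.
The worst-case value of $(\E\rho^p)^{1/p}$ is thus at least $k+1$.

(c) The case $k=1$ follows from (b).
Otherwise, put $s\coloneqq\lceil\gamma k\rceil$, and run the tournament on $\alpha$ independent fits
from Theorem~\ref{thm:cd}.
The budget is $\alpha(k+s)+\alpha-1=\ell_\star+\alpha s$.
Since $1-\sqrt x\ge(1-x)/2$ on $[0,1]$, each fit has mean suboptimality at most
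\[
  1+4\Big(\frac{k+s}{s+1}\Big)^2\le1+4(1+1/\gamma)^2 .
\]
Lemma~\ref{lem:tournament} and independence give the result.

(d) Necessity follows from Theorem~\ref{thm:below}, as in (a).
For sufficiency, we use the metric median of \cite{NY83,HS16}.
Take $2\alpha-1$ independent volume sampling fits $z_j=X\bhat_j$.
Let $r_j$ be the smallest radius of a ball centered at $z_j$ that contains at least $\alpha$ of the
fits, and return a fit $z_w$ with the smallest $r_w$.

Let $z_\star$ be the optimal fit, and let $D$ be the $\alpha$th smallest of the distances
$\norm{z_j-z_\star}$.
At least $\alpha$ fits lie within distance $D$ of $z_\star$, so $r_w\le2D$.
Any two sets of $\alpha$ indices intersect, and hence $\norm{z_w-z_\star}\le3D$.
By the Pythagorean theorem,
\[
  \norm{z_w-y}^2\le9\,(\opt(y)+D^2).
\]
At least $\alpha$ of the fits have squared residual at least $\opt(y)+D^2$.
Therefore
\[
  \E\norm{z_w-y}^{2\alpha}\le9^\alpha\sum_{|J|=\alpha}\ \prod_{j\in J}\E\norm{z_j-y}^2
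  \le\big[36(k+1)\opt(y)\big]^\alpha,
\]
where we used Theorem~\ref{thm:first} and $\binom{2\alpha-1}{\alpha}\le4^\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
The definition of $\alpha$ gives $\alpha(k+1)-1\le\ell\le(\alpha+1)(k+1)-2$.
The lower bound is Theorem~\ref{thm:below} with $d=\alpha$.
The upper bound follows from Theorem~\ref{thm:arp} and Markov's inequality.
\end{proof}

\section{Consequences for interpolative decompositions}\label{sec:id}

Taking $n=1$ shows that the budget in Theorem~\ref{thm:arp} is optimal among procedures that are
given $Q$, read rows of $A$, and return an approximation with columns in the range of $Q$.
The projection $\Ahat_2$ falls outside this class because its coefficients use all of $A$.
Free access to those coefficients saves only $\alpha-1$ rows.

\begin{proposition}[Threshold for projections]\label{prop:proj}
Consider randomized rules that are given $Q\in\C^{m\times k}$ with orthonormal columns and
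adaptively read a set $T$ of at most $\ell$ rows of $A$.
Put
\[
  \rho_{\mathrm{proj}}\coloneqq\fro{A-A\,A(T,:)^\dagger A(T,:)}^2\big/\fro{(I-QQ^*)A}^2 .
\]
For $p>0$, some rule bounds $\E\rho_{\mathrm{proj}}^p$ uniformly over $m$, $n$, $Q$, and $A$ if and
only if $\ell\ge\lceil p\rceil k$.
\end{proposition}

\begin{proof}
Put $\alpha\coloneqq\lceil p\rceil$ and $d\coloneqq\alpha-1$.
If $\ell\ge\alpha k$, let $T$ be the union of $\alpha$ independent \ARP{} subsets.
The squared projection error is at most the smallest of the $\alpha$ squared interpolation errors,
so its $\alpha$th power is at most their product.
By \eqref{eq:arp}, $\E\rho_{\mathrm{proj}}^\alpha\le(k+1)^\alpha$.

Now let $\ell<\alpha k$, $N>d$, and $Q\coloneqq N^{-1/2}I_k\otimes\one_N$.
Fix the seed, and run the rule on the matrix with $k+1$ columns whose rows in block $j$ all equal
$e_j^*$.
Some block is read at most $d$ times.
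Replace every unread row of that block by $e_{k+1}^*$.
This does not change the run.
For the new matrix $A$, the squared projection error is at least $N-d$, while
$\fro{(I-QQ^*)A}^2\le2d$.
At most $k(N+1)^d$ matrices arise in this way.
By Lemma~\ref{lem:seed}, one of them has $\rho_{\mathrm{proj}}\ge(N-d)/(2d)$ with probability at
least $k^{-1}(N+1)^{-d}$.
Since $p>d$, the $p$th moment is unbounded as $N\to\infty$.
\end{proof}

Lemma~\ref{lem:tournament} does not require the candidates to share the basis $Q$.
Giving each candidate its own sketch avoids the obstruction in Proposition~\ref{prop:sketch} and
yields an end-to-end bound with an explicit constant.

\begin{corollary}[A high-probability end-to-end guarantee]
Let $A\in\R^{m\times n}$, $r\ge2$, $k\coloneqq2r+1\le\min(m,n)$, and $\delta\in(0,1)$.
Compute $\alpha\coloneqq\lceil\log(1/\delta)\rceil$ independent \ARP{} interpolants, each from its
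own $n\times k$ standard Gaussian embedding.
With probability at least $1-\delta$, the tournament winner $\Ahat$ satisfies
\[
  \fro{A-\Ahat}\le14\sqrt{r+1}\;\fro{A-\lowrank{A}_r}.
\]
\end{corollary}

\begin{proof}
A Gaussian range-finder satisfies
\[
  \E\fro{(I-QQ^*)A}^2\le\Big(1+\frac{r}{k-r-1}\Big)\fro{A-\lowrank{A}_r}^2
\]
by \cite[proof of Thm.~10.5]{HMT11}.
Combining this bound with \eqref{eq:arp}, each candidate has mean squared error at most
$F\coloneqq4(r+1)\fro{A-\lowrank{A}_r}^2$.
By Lemma~\ref{lem:tournament} and Markov's inequality, $\fro{A-\Ahat}^2$ exceeds $18\mathrm eF$ with
probability at most $\mathrm e^{-\alpha}\le\delta$.
Finally, $72\mathrm e<14^2$.
\end{proof}

These results have three limitations.
First, the lower bounds are worst-case statements whose instances grow with the error level, and the
thresholds count only row queries.
They do not restrict an algorithm that tests its candidates using further products with $A$.
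Second, for $\alpha\ge2$ the two sides of Theorem~\ref{thm:main}(b) differ by a factor of up to $18$.
Third, we do not know how quickly $M_p$ falls from order $k$ in part (b) to order one in part (c).
The proof of Theorem~\ref{thm:at} breaks down after a single additional query, and the order of
$M_2(k,2k+2)$ remains open.

\appendix
\section{The first moment}\label{app:first}

Here is the standard determinantal argument, which applies over $\C$ and without a general-position
assumption.

\begin{proof}[Proof of Theorem~\ref{thm:first}]
Put $Z\coloneqq[X\ y]$.
Suppose that $X(S,:)$ is invertible, and let $\bhat_S\coloneqq X(S,:)^{-1}y(S)$.
For $i\notin S$, the Schur complement formula gives
\[
  |\det Z(S\cup\{i\},:)|^2=|\det X(S,:)|^2\,|y_i-X(i,:)\bhat_S|^2 .
\]
Sum over these pairs $(S,i)$.
Each set of $k+1$ rows occurs at most $k+1$ times, so the Cauchy--Binet formula yields
\[
  \sum_S|\det X(S,:)|^2\,\norm{X\bhat_S-y}^2\le(k+1)\det(Z^*Z)=(k+1)\det(X^*X)\opt(y).
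\]
Divide by $\det(X^*X)=\sum_S|\det X(S,:)|^2$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{CP19}
X.~Chen and E.~Price,
\emph{Active regression via linear-sample sparsification},
in Conference on Learning Theory, 2019.

\bibitem{CD24}
A.~Chkifa and M.~Dolbeault,
\emph{Randomized least-squares with minimal oversampling and interpolation in general spaces},
SIAM J. Numer. Anal., 62 (2024); arXiv:2306.07435.

\bibitem{CK26}
A.~Cortinovis and D.~Kressner,
\emph{Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation},
SIAM J. Matrix Anal. Appl., 2026; arXiv:2412.13992.

\bibitem{DW17}
M.~Derezi\'nski and M.~K. Warmuth,
\emph{Unbiased estimates for linear regression via volume sampling},
in Advances in Neural Information Processing Systems 30, 2017.

\bibitem{DRVW06}
A.~Deshpande, L.~Rademacher, S.~Vempala, and G.~Wang,
\emph{Matrix approximation and projective clustering via volume sampling},
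in ACM--SIAM Symposium on Discrete Algorithms, 2006, pp.~1117--1126.

\bibitem{Epp25}
E.~N. Epperly,
\emph{Adaptive randomized pivoting and volume sampling},
arXiv:2510.02513, 2025.

\bibitem{HMT11}
N.~Halko, P.-G. Martinsson, and J.~A. Tropp,
\emph{Finding structure with randomness: Probabilistic algorithms for constructing approximate
matrix decompositions},
SIAM Rev., 53 (2011), pp.~217--288.

\bibitem{HKPV06}
J.~B. Hough, M.~Krishnapur, Y.~Peres, and B.~Vir\'ag,
\emph{Determinantal processes and independence},
Probab. Surv., 3 (2006), pp.~206--229.

\bibitem{HS16}
D.~Hsu and S.~Sabato,
\emph{Loss minimization and parameter estimation with heavy tails},
J. Mach. Learn. Res., 17 (2016).

\bibitem{MS08}
S.~Mahalanabis and D.~\v{S}tefankovi\v{c},
\emph{Density estimation in linear time},
in Conference on Learning Theory, 2008.

\bibitem{MMWY22}
C.~Musco, C.~Musco, D.~P. Woodruff, and T.~Yasuda,
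\emph{Active linear regression for $\ell_p$ norms and beyond},
in IEEE Symposium on Foundations of Computer Science, 2022; arXiv:2111.04888.

\bibitem{NY83}
A.~S. Nemirovsky and D.~B. Yudin,
\emph{Problem Complexity and Method Efficiency in Optimization},
Wiley, 1983.

\bibitem{PPP21}
A.~Parulekar, A.~Parulekar, and E.~Price,
\emph{L1 regression with Lewis weights subsampling},
in APPROX/RANDOM, 2021; arXiv:2105.09433.

\bibitem{Pel02}
A.~Pelc,
\emph{Searching games with errors---fifty years of coping with liars},
Theoret. Comput. Sci., 270 (2002), pp.~71--109.

\bibitem{RGL87}
B.~Ravikumar, K.~Ganesan, and K.~B. Lakshmanan,
\emph{On selecting the largest element in spite of erroneous information},
in Symposium on Theoretical Aspects of Computer Science, 1987.

\end{thebibliography}
\end{document}
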